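\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\var}{var}

\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Maximal Stable Sets and the Size of Relaxations for Linear Programs with Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a relaxation of a linear program with complementarity constraints must be, as a function of the conflict graph, in order to close a given fraction of the optimality gap. The answer is essentially the number $\mu$ of maximal stable sets of the graph. A disjunctive formulation with $\mu$ copies of the constraints closes the whole gap. Conversely, for every $\varepsilon>0$ and \emph{every} graph in which $\mu$ is large enough, we construct an instance of polynomial size on which closing a fraction $\gamma$ of the gap takes a relaxation of size $\gamma^2\mu^{1-\varepsilon}$. Once $\mu$ exceeds a polynomial in the number of nodes, the bound also holds for the number of variables when exponentially many cutting planes are allowed, and for the total over the leaves of a branch-and-cut tree. It follows that a class of conflict graphs admits compact formulations exactly when its graphs have polynomially many maximal stable sets.
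\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{linear program with complementarity constraints} is a problem of the form
\begin{align}
\label{LPCC}\tag{LPCC}
\begin{split}
\text{maximize}\quad & \bm a^{\mathsf T}\bm x+\bm b^{\mathsf T}\bm y\\
\text{subject to}\quad & A\bm x+B\bm y\le \bm d,\quad 0\le \bm y\le \bm 1,\\
& y_i\, y_j=0\quad \forall\{i,j\}\in E,
\end{split}
\end{align}
in the variables $\bm x\in\R^p$ and $\bm y\in\R^n$. The simple graph $G=([n],E)$ is its \emph{conflict graph}. We write $P^\perp$ for the feasible region, $P$ for the polyhedron obtained by dropping the last line, and $s$ for the number of inequalities that describe $P$, bounds included. We always take $P$ bounded and $P^\perp$ nonempty. Let $v^*$ and $v_{\rm LP}$ be the optimal values over $P^\perp$ and over $P$. An upper bound $v$ on $v^*$ \emph{closes a fraction $\gamma\in(0,1]$ of the gap} if $v_{\rm LP}-v\ge\gamma\,(v_{\rm LP}-v^*)$.

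Del Pia, Linderoth, and Zhu \cite{DLZ} build an extended relaxation of $P^\perp$ from a vertex cover of $G$. They strengthen it with cutting planes from the stable set polytope and from a bipartite boolean quadric polytope, and in their experiments it closes most of the gap. The size of the cover controls both the size of their relaxation and the number of rounds after which it is guaranteed to be exact. This suggests a question that, as far as we know, has not been asked. \emph{For a given graph $G$, how large must a relaxation be if it is to close a fixed fraction of the gap on every instance with conflict graph $G$?}

We show that the answer is governed by the number $\mu=\mu(G)$ of inclusion-wise maximal stable sets of $G$. The disjunctive formulation of Balas \cite{Balas}, with one copy of $P$ for each maximal stable set, is exact. Our main result, Theorem~\ref{thm:main}, says that there is no conflict graph on which this enumeration can be substantially improved. For each $\varepsilon>0$ and each $G$ in which $\mu$ exceeds a fixed polynomial in $n$, there are a polytope $P$ of size polynomial in $n$ and a random objective such that, with high probability, closing a fraction $\gamma$ of the gap requires
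\[
\gamma^2\,\mu^{1-\varepsilon}
\]
variables. The relaxation may contain exponentially many inequalities, among them all cutting planes of \cite{DLZ}. It may also be combined with a branching tree that is chosen after the objective is known, in which case the variables are summed over the leaves. In the worst case, then, closing one percent of the gap costs nearly as much as closing all of it.

Relaxations for $1$-regular conflict graphs were studied by Nguyen et al.\ \cite{NRT}, and branch-and-cut for general conflict graphs by Fischer and Pfetsch \cite{FP}. Conforti et al.\ \cite{CDF} showed that, for the union of two polytopes, Balas' formulation has the optimal order of additional variables among formulations of polynomial size. Most lower bounds on extended formulations follow Yannakakis \cite{Yan} and Fiorini et al.\ \cite{FMPTW}. Kaibel and Weltge \cite{KW} proved the bound $1.5^t$ for the correlation polytope, which gives $\mu^{0.58}$ for exact formulations when $G$ is a matching with $t$ edges. Kwan et al.\ \cite{KSZ} found polytopes with at most $m$ vertices, in dimension $m^{o(1)}$, whose exact formulations have size $m^{1-o(1)}$. Approximate formulations are treated in \cite{BFPS,CLRS,KMR} and mixed-integer ones in \cite{CWZ,SSW}. Most recently, Pelleriti and Pokutta \cite{PP} proved bounds $2^{\Omega(n)}$ for linear and semidefinite approximations of the stable set problem on certain graphs of bounded degree. These results concern particular graphs and polytopes, and the approximate ones do not determine the constant in the exponent. Here the graph is arbitrary, the exponent is sharp, and cutting planes and branching are allowed.

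Our proof uses several known ideas. The objectives come from the clique--coloring principle, and the relaxation is tested against signed weights with prescribed local marginals, as in \cite{CLRS,KMR}. The decomposition into spread pieces goes back to G\"o\"os et al.\ \cite{GLMWZ}. The closest argument is that of Sheshadri \cite{She}, who bounds the size of Lov\'asz--Schrijver proofs. He combines uniformly random injections, spread families, and hypercontractivity to obtain signed weights that are nonnegative on exponentially many tests. Our sharp exponent comes from Proposition~\ref{prop:conc}, a one-sided estimate that holds for every nonnegative function, however small its support, with an error measured in the Euclidean norm.

The paper is organized as follows. Section~\ref{sec:model} describes the relaxations that we consider and gives the upper bound. Section~\ref{sec:lower} proves the lower bound. In Section~\ref{sec:cons} we apply it to the relaxations of \cite{DLZ}, to classes of conflict graphs, and to the graphs used in the experiments of \cite{DLZ}. Section~\ref{sec:concl} lists what remains open.

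\textit{Notation.} Vectors are bold, $[n]:=\{1,\dots,n\}$, and $\log$ has base two. For $S\subseteq[n]$, we let $\bm 1_S$ be its incidence vector and $\bm y(S):=\sum_{i\in S}y_i$. The set of neighbors of a node $i$ is $\delta(i)$, and $\delta(S):=\bigcup_{i\in S}\delta(i)$. The family of maximal stable sets of $G$ is $\mathcal M$, so $\mu=|\mathcal M|$. The \emph{extension complexity} $\xc(X)$ of a polytope $X$ is the least number of facets of a polytope that has $X$ as an affine image.

\section{Extended relaxations and maximal stable sets}
\label{sec:model}

In this section we set up one model for extended relaxations, cutting planes, and branching, and we describe what enumeration achieves in it.

An \emph{extended relaxation} of a set $Y\subseteq\R^{p+n}$ is a polyhedron $Q$ whose projection onto $(\bm x,\bm y)$ contains $Y$. It is given by linear inequalities in $\bm x$, $\bm y$, and possibly further variables. We let $\var(Q)$ be its total number of variables.

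\begin{definition}
\label{def:scheme}
A \emph{subproblem} is a pair $(Y,Q)$, where $Y\subseteq P^\perp$ and $Q$ is an extended relaxation of $Y$. A \emph{scheme} is a finite set of subproblems. Its \emph{length} is the number of subproblems plus the total number of their inequalities.

A \emph{certificate} is a subset of the scheme whose sets $Y$ are pairwise disjoint and cover $P^\perp$. Its \emph{cost} is the sum of $\var(Q)$ over its subproblems. Its \emph{bound} is the supremum of the objective over their polyhedra $Q$.
\end{definition}

A scheme lists everything that a method might use. It may depend on $P$ in any way, but it is fixed before the objective. A certificate is what the method does use, and it may depend on the objective. A single extended relaxation, together with a family of cutting planes, is a scheme with one subproblem. The leaves of a branch-and-cut tree form a certificate, as we verify in Section~\ref{sec:bc}.

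\begin{proposition}
\label{prop:upper}
We have $\xc(\conv P^\perp)\le\mu s$. Moreover, for each $L\in[\mu]$ there is a certificate that closes the whole gap for every objective and consists of $L$ subproblems, each with at most $2\lceil\mu/L\rceil(p+n+1)$ variables.
\end{proposition}

\begin{proof}
The set $P^\perp$ is the union of the faces $\{(\bm x,\bm y)\in P\mid \bm y\le\bm 1_S\}$, $S\in\mathcal M$. By \cite{Balas}, the convex hull of the faces indexed by $\mathcal M'\subseteq\mathcal M$ is the projection of the system
\begin{gather*}
(\bm x,\bm y)=\sum_{S\in\mathcal M'}(\bm x^S,\bm y^S),\qquad \sum_{S\in\mathcal M'}\lambda_S=1,\\
A\bm x^S+B\bm y^S\le\lambda_S\bm d,\qquad 0\le\bm y^S\le\lambda_S\bm 1_S\qquad\forall S\in\mathcal M'.
\end{gather*}
Taking $\mathcal M'=\mathcal M$ gives the first claim. For the second, split $\mathcal M$ into $L$ nonempty groups of size at most $\lceil\mu/L\rceil$. Assign each feasible point to the first group in which some set contains the support of its $\bm y$-part.
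\end{proof}

If $P$ may be much larger than $\mu$, a short argument shows that the factor $\mu$ is exactly right.

\begin{proposition}
\label{prop:exact}
For every graph $G$, the supremum of $\xc(\conv P^\perp)/s$ over the instances with conflict graph $G$ equals $\mu$.
\end{proposition}

\begin{proof}
Let $\Pi\subseteq[0,1]^2$ be a polygon with $\xc(\Pi)=r$, say $\Pi=\phi(R)$ with $\phi$ affine and $R$ a full-dimensional polytope with $r$ facets. Since $R$ has at most $2^r$ vertices, $r$ is as large as we like when $\Pi$ has enough vertices. Let $\bm x$ consist of $\bm\eta$ and of $\lambda_S\in\R$, $\bm\xi_S\in\R^2$ for $S\in\mathcal M$. Define $P$ by $0\le\bm y\le\bm 1$ and
\[
\bm\eta\in R,\quad \sum_S\bm\xi_S=\phi(\bm\eta),\quad 0\le\bm\xi_S\le\lambda_S\bm 1,\quad \sum_S\lambda_S=1,\quad \bm y=\sum_S\lambda_S\bm 1_S .
\]
Then $s=r+O(\mu+n)$. The union of two distinct maximal stable sets is not stable. Hence at a feasible point one $\lambda_S$ equals one, the corresponding $\bm\xi_S$ is an arbitrary point of $\Pi$, and all other $\lambda_{S'}$ and $\bm\xi_{S'}$ vanish.

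For each facet $\bm g^{\mathsf T}\bm\xi\le g_0$ of $\Pi$, the inequality $\bm g^{\mathsf T}\bm\xi_S\le g_0\lambda_S$ is valid for $P^\perp$, and it is tight when $\lambda_S=0$. So the slacks of these inequalities contain a block diagonal matrix whose $\mu$ blocks are slack matrices of $\Pi$. By Yannakakis' theorem \cite{Yan}, each block has nonnegative rank $r$, and the whole matrix has nonnegative rank at most $\xc(\conv P^\perp)+1$. Every nonnegative rank-one summand is supported in one block, so $\xc(\conv P^\perp)\ge\mu r-1$. Now let $r\to\infty$ and use Proposition~\ref{prop:upper}.
\end{proof}

This construction lists all maximal stable sets inside $P$, and it says nothing about relaxations that are not exact. The next section removes both restrictions.

\section{A lower bound for every conflict graph}
\label{sec:lower}

Throughout this section, $k\ge2$ and $N\ge k$ are powers of two, $h:=k+1$, and $\Omega:=[N]^h$. The values of $k$ and $N$ are chosen in Section~\ref{sec:main}.

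\subsection{Construction of the instances}
\label{sec:inst}

We first make the feasible region finite.

\begin{lemma}
\label{lem:dom}
A vector $\bm y\in[0,1]^n$ satisfies the complementarity constraints and the inequalities
\begin{equation}
\label{eq:dom}
y_i+\bm y(\delta(i))\ge1\qquad\forall i\in[n]
\end{equation}
if and only if $\bm y=\bm 1_S$ for some $S\in\mathcal M$.
\end{lemma}

\begin{proof}
Suppose that $\bm y$ satisfies the constraints. If $y_i>0$, then $\bm y(\delta(i))=0$, and \eqref{eq:dom} gives $y_i=1$. So $\bm y=\bm 1_S$ for a stable set $S$. For a stable set $S$, the vector $\bm 1_S$ satisfies \eqref{eq:dom} exactly when every node outside $S$ has a neighbor in $S$.
\end{proof}

The family $\mathcal M$ need not have any product structure. We create one by hashing. The following argument is due to Alon et al.\ \cite{ADMPT}.

\begin{lemma}
\label{lem:hash}
If $X\subseteq\F_2^n$ and $|X|\ge m2^m$ for an integer $m\ge1$, then some linear map $\F_2^n\to\F_2^m$ sends $X$ onto $\F_2^m$.
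\end{lemma}

\begin{proof}
Suppose that a set $X'$ misses a fraction $\theta$ of a nonzero vector space $V$ over $\F_2$. For $\bm v\in V$, consider the fraction of points $\bm w$ such that neither $\bm w$ nor $\bm w+\bm v$ is in $X'$. Its average over $\bm v$ is $\theta^2$, and its value at $\bm v=0$ is $\theta\ge\theta^2$. Hence for some $\bm v\ne0$ the image of $X'$ misses at most a fraction $\theta^2$ of $V/\{0,\bm v\}$. After $n-m$ such steps, the image of $X$ misses a fraction at most
\[
(1-|X|2^{-n})^{2^{n-m}}\le\exp(-|X|2^{-m})<2^{-m}
\]
of a space with $2^m$ points, so it misses nothing.
\end{proof}

\begin{proposition}
\label{prop:inst}
Suppose that $N^h\log(N^h)\le\mu$. There is an instance with conflict graph $G$, with $s=O(n\log\mu+h^2N^2)$, with entries of $A$ and $B$ in $\{0,\pm1\}$, and with $|P^\perp|=\mu$, which has nonnegative variables $x_{t,\beta,t',\beta'}$ for $1\le t<t'\le h$ and $\beta,\beta'\in[N]$ such that:
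\begin{enumerate}
\item[(a)] There is a surjection $\pi:P^\perp\to\Omega$ for which, at each $\bm w\in P^\perp$, the variable $x_{t,\beta,t',\beta'}$ equals one if $\pi(\bm w)_t=\beta$ and $\pi(\bm w)_{t'}=\beta'$, and equals zero otherwise.
\item[(b)] All variables $x_{t,\beta,t',\beta'}$ vanish at some point of $P$.
\end{enumerate}
\end{proposition}

\begin{proof}
We impose \eqref{eq:dom}. By Lemma~\ref{lem:hash}, there are $h\log N$ parities of $\bm y$ that jointly take every value as $\bm y$ ranges over the vectors $\bm 1_S$, $S\in\mathcal M$. We split them into $h$ blocks and read each block as an element of $[N]$. This defines $\pi$.

We introduce the $\bm x$-variables one at a time, using the standard linearizations
\begin{gather*}
x\le w_1+w_2,\quad w_1\le x+w_2,\quad w_2\le x+w_1,\quad x+w_1+w_2\le2,\\
0\le x\le w_i\ \ \forall i\in[j],\qquad x\ge w_1+\dots+w_j-j+1.
\end{gather*}
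Here each $w_i$ is an earlier variable or one minus an earlier variable. Both systems keep $x$ in $[0,1]$. On binary inputs, the first forces $x=w_1\oplus w_2$ and the second forces $x=w_1\cdots w_j$. Each parity takes at most $n$ systems of the first kind. For each $t$ and $\beta$, one system of the second kind defines a variable $x_{t,\beta}$ that indicates whether block $t$ has value $\beta$. Further systems of the second kind define $x_{t,\beta,t',\beta'}=x_{t,\beta}\,x_{t',\beta'}$. By Lemma~\ref{lem:dom}, each $S\in\mathcal M$ gives exactly one feasible point, there are no others, and (a) holds.

For (b), choose one feasible point in each fiber of $\pi$ and take their average. It lies in $P$ and has $x_{t,\beta}=1/N\le1/2$ for all $t,\beta$. The variables $x_{t,\beta,t',\beta'}$ occur only in their own defining systems, and these allow us to reset them to zero.
\end{proof}

We now describe the objectives. A \emph{coloring} $\bm z$ assigns a color $z_{t,\beta}\in[k]$ to each $(t,\beta)\in[h]\times[N]$. It is \emph{balanced} if, for each $t$, every color occurs exactly $N/k$ times among $z_{t,1},\dots,z_{t,N}$. With $\bm z$ we associate the objective
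\begin{equation}
\label{eq:obj}
\text{maximize}\quad-\sum_{t<t'}\ \sum_{\beta,\beta':\,z_{t,\beta}=z_{t',\beta'}}x_{t,\beta,t',\beta'}.
\end{equation}
For $\bm\alpha\in\Omega$, let $\bm z[\bm\alpha]:=(z_{1,\alpha_1},\dots,z_{h,\alpha_h})$, and let $f_{\bm z}(\bm\alpha)$ be the number of pairs of equal entries of $\bm z[\bm\alpha]$. The value of \eqref{eq:obj} at $\bm w\in P^\perp$ is $-f_{\bm z}(\pi(\bm w))$.

\begin{observation}
\label{obs:gap}
For a balanced coloring, $v_{\rm LP}=0$ and $v^*=-1$.
\end{observation}

\begin{proof}
The first value follows from Proposition~\ref{prop:inst}(b). Since $h>k$, we have $f_{\bm z}\ge1$. Equality holds at any $\bm\alpha$ with $\bm z[\bm\alpha]=(1,\dots,k,1)$.
\end{proof}

\subsection{Signed weights from a random coloring}
\label{sec:weights}

In this section we construct weights on $\Omega$ under which $f_{\bm z}$ sums to zero, while a fixed nonnegative function is unlikely to have a very negative sum.

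Let $\bm c$ be uniform in $[k]^h$. For $I\subsetneq[h]$, let $D_I(\bm c)$ equal $\prod_{j=0}^{|I|-1}k/(k-j)$ if the entries of $\bm c_I$ are distinct, and zero otherwise. This is the density of the distribution in which $\bm c_I$ is a uniformly random injection and the other entries are uniform and independent. Define
\[
D:=\sum_{I\subsetneq[h]}(-1)^{k-|I|}D_I .
\]

\begin{lemma}
\label{lem:D}
We have $|D|\le6^h$, and $\Ex[D\mid\bm c_J]=D_J$ for every $J\subsetneq[h]$.
\end{lemma}

\begin{proof}
There are fewer than $2^h$ terms, and each has absolute value at most $k^k/k!\le3^h$. A restriction of a uniform injection is a uniform injection, so $\Ex[D_I\mid\bm c_J]=D_{I\cap J}$. Pick $t\notin J$. The sum of $(-1)^{k-|I|}D_{I\cap J}$ over all $I\subseteq[h]$ vanishes, because the terms of two sets that differ only in $t$ cancel. The term of $I=[h]$ is $-D_J$, so the others sum to $D_J$.
\end{proof}

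For a coloring $\bm z$ and a function $u:\Omega\to\R$, let
\[
\Lambda_{\bm z}(u):=\sum_{\bm\alpha\in\Omega}D(\bm z[\bm\alpha])\,u(\bm\alpha).
\]
If $\bm z$ is balanced and $\bm\alpha$ is uniform, then $\bm z[\bm\alpha]$ is uniform in $[k]^h$. Since $h\ge3$, Lemma~\ref{lem:D} applies to $J=\emptyset$ and to all pairs $J$. It gives
\begin{equation}
\label{eq:exact}
\Lambda_{\bm z}(1)=N^h,\qquad\Lambda_{\bm z}(f_{\bm z})=0\qquad\text{for every balanced }\bm z.
\end{equation}

We need two standard facts about functions of independent variables that are uniform in $[k]$. First, every $\psi:[k]^L\to\R$ has an orthogonal decomposition $\psi=\sum_{J\subseteq L}\psi_J$. Here $\psi_J$ depends only on $\bm c_J$ and has mean zero in each of these variables, and $\Ex[\psi\mid\bm c_J]=\sum_{J'\subseteq J}\psi_{J'}$ \cite[Section 8.3]{OD}. Second, if $F$ is a sum of functions of at most $j$ variables each and $r>2$, then $(\Ex|F|^r)^{1/r}\le(rk)^{j/2}(\Ex F^2)^{1/2}$ by hypercontractivity \cite[Theorem 10.21]{OD}. Markov's inequality then gives
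\begin{equation}
\label{eq:tail}
\Pr\big[\,|F|>2(rk)^{j/2}(\Ex F^2)^{1/2}\big]\le2^{-r}.
\end{equation}

Fix an integer $r\ge h\log N$ and put $\kappa:=9h^4r$. The norms $\|u\|_1$ and $\|u\|_2$ are those of $u$ as a vector in $\R^\Omega$. For $\bm\tau\in[N]^J$, let $u\langle\bm\tau\rangle$ be the sum of $u(\bm\alpha)$ over all $\bm\alpha$ with $\bm\alpha_J=\bm\tau$.

\begin{definition}
A function $u:\Omega\to\R_+$ is \emph{spread} if there are $I\subseteq[h]$ and $\bm\sigma\in[N]^I$ such that $u(\bm\alpha)=0$ unless $\bm\alpha_I=\bm\sigma$, and $u\langle\bm\tau\rangle\le\kappa^{-|J|}\|u\|_1$ for all $J\subseteq[h]\setminus I$ and $\bm\tau\in[N]^J$.
\end{definition}

\begin{lemma}
\label{lem:spread}
Let $u$ be spread, and let $\bm z$ be uniform among all colorings. With probability at least $1-2^{h-r}$,
\[
\Lambda_{\bm z}(u)\ge-2\cdot6^h(rk)^{h/2}\|u\|_2 .
\]
\end{lemma}

\begin{proof}
Let $L:=[h]\setminus I$. If $L=\emptyset$, then $u$ is supported on one point, and the claim follows from $|D|\le6^h$. Otherwise we condition on the colors $\bm c^0:=(z_{t,\sigma_t})_{t\in I}$. Let $\psi:[k]^L\to\R$ be obtained from $D$ by fixing $\bm c_I=\bm c^0$, and let $\theta:=\psi_\emptyset=D_I(\bm c^0)\ge0$.

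For $J\subsetneq L$, Lemma~\ref{lem:D} gives $\Ex[\psi\mid\bm c_J]=D_{I\cup J}(\bm c^0,\bm c_J)$. This function has mean $\theta$. Its values lie in $[0,k^{|J|}\theta]$, because each factor in the definition of $D_{I\cup J}$ is at most $k$. Therefore
\[
\Ex\psi_J^2\le k^{|J|}\theta^2\quad\text{for }J\subsetneq L,\qquad\Ex\psi_L^2\le36^h .
\]
We have $\Lambda_{\bm z}(u)=\sum_{J\subseteq L}F_J$, where
\[
F_J:=\sum_{\bm\tau\in[N]^J}u\langle\bm\tau\rangle\,\psi_J\big((z_{t,\tau_t})_{t\in J}\big).
\]
In particular $F_\emptyset=\theta\|u\|_1\ge0$ is a constant. Two different terms of $F_J$ are orthogonal, since one of them has mean zero in a variable on which the other does not depend. Hence $\Ex F_J^2=\Ex\psi_J^2\cdot\sum_{\bm\tau}u\langle\bm\tau\rangle^2$. The last sum is at most $\kappa^{-|J|}\|u\|_1^2$, and for $J=L$ it equals $\|u\|_2^2$. Thus
\[
\Ex F_J^2\le(k/\kappa)^{|J|}F_\emptyset^2\quad\text{for }J\subsetneq L,\qquad\Ex F_L^2\le36^h\|u\|_2^2 .
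\]
We apply \eqref{eq:tail} to each $F_J$. With probability at least $1-2^{h-r}$, we obtain both $|F_L|\le2\cdot6^h(rk)^{h/2}\|u\|_2$ and
\[
\sum_{\emptyset\ne J\subsetneq L}|F_J|\le2F_\emptyset\sum_{j\ge1}\Big(hk\sqrt{r/\kappa}\Big)^j\le2F_\emptyset\sum_{j\ge1}3^{-j}=F_\emptyset .
\]
In that case $\Lambda_{\bm z}(u)\ge-|F_L|$, which proves the claim.
\end{proof}

The next proposition extends the estimate to all nonnegative functions. The point is that $K$ does not involve any power of $N$.

\begin{proposition}
\label{prop:conc}
Let $u:\Omega\to\R_+$, and let $\bm z$ be uniform among all colorings. With probability at least $1-N^h2^{h-r}$,
\[
\Lambda_{\bm z}(u)\ge-K\|u\|_2,\qquad\text{where }K:=3\sqrt r\,\big(18h^{5/2}r\big)^h .
\]
\end{proposition}

\begin{proof}
We remove spread pieces from $u$ greedily. Given the current remainder $u'\ne0$, choose $I$ and $\bm\sigma\in[N]^I$ that maximize $\kappa^{|I|}u'\langle\bm\sigma\rangle$, and remove the restriction of $u'$ to $\{\bm\alpha\mid\bm\alpha_I=\bm\sigma\}$. By maximality this piece is spread. Comparison with $I=\emptyset$ shows that its sum is at least $\kappa^{-h}\|u'\|_1$.

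We stop after $r\kappa^h$ steps, or earlier if nothing remains. This gives $u=u_1+\dots+u_m+u'$ with $m\le r\kappa^h$ and
\[
\|u'\|_1\le\exp(-r)\|u\|_1\le N^{-h}\|u\|_1\le\|u\|_2 .
\]
The pieces have disjoint nonempty supports. Hence $m\le N^h$, and $\sum_i\|u_i\|_2\le\sqrt m\,\|u\|_2$ by the Cauchy--Schwarz inequality. With the stated probability, the conclusion of Lemma~\ref{lem:spread} holds for all pieces. Then
\[
\Lambda_{\bm z}(u)\ge-\Big(2\cdot6^h(rk)^{h/2}\sqrt{r\kappa^h}+6^h\Big)\|u\|_2\ge-K\|u\|_2 .\qedhere
\]
\end{proof}

\subsection{The cost of closing the gap}
\label{sec:main}

Let $0<\varepsilon\le1$, and let $\ell\ge2$ be an integer with
\begin{equation}
\label{eq:hyp}
\ell^{36/\varepsilon}\le\mu\le2^\ell .
\end{equation}
Then $\ell\ge36$, and $M:=\varepsilon\log\mu/(12\log\ell)$ satisfies $3\le M\le\ell/12$. Let $k$ be the largest power of two with $k+1\le M$, so that $M/2\le h\le M$. Define $N$ by $\log N:=\lfloor\log(\mu/\ell)/h\rfloor$, and let $r:=2\ell^2$. We have
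\begin{equation}
\label{eq:par}
\frac{\mu}{2^h\ell}\le N^h\le\frac\mu\ell,\qquad
k\le\frac{\ell^{12/\varepsilon}}{2\ell}\le N\le\ell^{24/\varepsilon},\qquad
\ell^{12h}\le\mu^\varepsilon .
\end{equation}
In particular $h\log N\le\ell\le r$ and $N^h\log(N^h)\le\mu$, so the results of Sections~\ref{sec:inst} and~\ref{sec:weights} apply. Since $3\le h\le\ell/12$, we also have $K\le5\ell\,(\ell^{9/2}/13)^h\le\ell^{5h}$.

\begin{lemma}
\label{lem:sparse}
Let $\mathcal U$ be a family of at most $2^\ell$ nonnegative functions on $\Omega$, and let $\bm z$ be a uniformly random balanced coloring. With probability at least $1-2^{-\ell}$, the following holds for all $\gamma\in(0,1]$. If $f_{\bm z}-\gamma$ is a nonnegative combination of $m$ members of $\mathcal U$, then $m\ge4\gamma^2\mu^{1-\varepsilon}$.
\end{lemma}

\begin{proof}
For each $t$, the color counts of a uniform coloring take at most $(N+1)^k$ values, and the balanced value is the most likely one. So a uniform coloring is balanced with probability at least $(N+1)^{-kh}\ge2^{-2k\ell}$. By Proposition~\ref{prop:conc}, a random balanced coloring satisfies $\Lambda_{\bm z}(u)\ge-K\|u\|_2$ for all $u\in\mathcal U$, except with probability at most
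\[
2^{2k\ell}\cdot2^\ell\cdot N^h2^{h-r}\le2^{\ell^2/6+3\ell-2\ell^2}\le2^{-\ell}.
\]

Fix a balanced coloring with this property. Suppose that $f_{\bm z}-\gamma=u_1+\dots+u_m$, where each $u_i$ is a nonnegative multiple of a member of $\mathcal U$. The $u_i$ are nonnegative and $0\le f_{\bm z}-\gamma\le h^2/2$, so
\[
\sum_i\|u_i\|_2^2\le\|f_{\bm z}-\gamma\|_2^2\le h^4N^h/4 .
\]
By \eqref{eq:exact} and the Cauchy--Schwarz inequality,
\[
\gamma N^h=-\Lambda_{\bm z}(f_{\bm z}-\gamma)\le K\sum_i\|u_i\|_2\le K\sqrt{m\,h^4N^h/4}.
\]
Since $2^h\ell h^4\le\ell^{h/3+5}\le\ell^{2h}$, the bounds \eqref{eq:par} give
\[
m\ge\frac{4\gamma^2N^h}{h^4K^2}\ge\frac{4\gamma^2\mu}{2^h\ell h^4\,\ell^{10h}}\ge\frac{4\gamma^2\mu}{\ell^{12h}}\ge4\gamma^2\mu^{1-\varepsilon}.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $G$ be any graph with $n$ nodes and $\mu$ maximal stable sets. Let $0<\varepsilon\le1$, and let $\ell\ge2$ be an integer with $\ell^{36/\varepsilon}\le\mu\le2^\ell$. There are constraints for \eqref{LPCC} with conflict graph $G$, with entries of $A$ and $B$ in $\{0,\pm1\}$, and with
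\[
s=O\big(n\log\mu+\ell^{50/\varepsilon}\big),
\]
and there is a random objective with $v_{\rm LP}=0$ and $v^*=-1$, such that the following holds. For every scheme of length at most $2^\ell$, with probability at least $1-2^{-\ell}$, every certificate that closes a fraction $\gamma$ of the gap has cost at least $\gamma^2\mu^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
We take the polytope of Proposition~\ref{prop:inst} and the objective \eqref{eq:obj} of a uniformly random balanced coloring. The bound on $s$ follows from \eqref{eq:par}, and the optimal values from Observation~\ref{obs:gap}.

Before drawing the coloring, we fix a point $\bm w_{\bm\alpha}\in\pi^{-1}(\bm\alpha)$ for each $\bm\alpha\in\Omega$. For each subproblem $(Y,Q)$ and each $\bm w_{\bm\alpha}\in Y$, we also fix a point of $Q$ that projects to $\bm w_{\bm\alpha}$, which we call its lift. The subproblem contributes the following functions to a family $\mathcal U$, all of which vanish when $\bm w_{\bm\alpha}\notin Y$. One of them equals one when $\bm w_{\bm\alpha}\in Y$. The others, one for each inequality of $Q$, equal the slack of that inequality at the lift of $\bm w_{\bm\alpha}$. Then $|\mathcal U|\le2^\ell$. Suppose that the conclusion of Lemma~\ref{lem:sparse} holds for $\mathcal U$ and $\bm z$.

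Consider a certificate with bound at most $-\gamma$, and one of its subproblems $(Y,Q)$ with $Y\ne\emptyset$. The linear program over $Q$ is feasible and has value at most $-\gamma$. A basic optimal solution of its dual has at most $\var(Q)$ nonzero entries. Hence $-\gamma$ minus the objective is identically equal to a nonnegative constant plus a nonnegative combination of at most $\var(Q)$ slacks. We evaluate this identity at the lifts and sum over the subproblems. Each $\bm w_{\bm\alpha}$ lies in exactly one set $Y$ of the certificate, so we obtain $f_{\bm z}-\gamma$ as a nonnegative combination of at most $\sum(\var(Q)+1)$ members of $\mathcal U$. This number is at most twice the cost, and Lemma~\ref{lem:sparse} completes the proof.
\end{proof}

Some bound on the length is necessary, because $\conv P^\perp$ is itself a relaxation with only $p+n$ variables. For the same reason, the instance has to depend on $\ell$. For fixed $\varepsilon$ it has polynomial size whenever $\ell$ is polynomial in $n$. The same argument bounds the number of inequalities.

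\begin{corollary}
\label{cor:xc}
Suppose that $\mu\ge2$ and that \eqref{eq:hyp} holds with $\ell=\lceil\log\mu\rceil+1$. For the instance of Theorem~\ref{thm:main}, every polytope $X\supseteq P^\perp$ that closes a fraction $\gamma$ of the gap for all objectives has $\xc(X)\ge\gamma^2\mu^{1-\varepsilon}$. In particular,
\[
\mu^{1-\varepsilon}\le\xc(\conv P^\perp)\le\mu .
\]
\end{corollary}

\begin{proof}
We may assume that $m:=\xc(X)\le\mu$. Lift the points $\bm w_{\bm\alpha}$ to an extension of $X$ with $m$ facets. The $m$ slack functions and the constant one form a family of at most $2^\ell$ functions. By duality, $f_{\bm z}-\gamma$ is a nonnegative combination of them for every balanced $\bm z$. Lemma~\ref{lem:sparse} gives $2m\ge m+1\ge4\gamma^2\mu^{1-\varepsilon}$. The upper bound holds because $P^\perp$ has $\mu$ points.
\end{proof}

\section{Consequences for relaxations and branch-and-cut}
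\label{sec:cons}

We now apply Theorem~\ref{thm:main} to specific methods and to specific graphs.

\subsection{Branch-and-cut with the vertex cover-based relaxation}
\label{sec:bc}

We first recall the construction of \cite{DLZ}. A \emph{feasible cover partition} is a family $\T$ of disjoint nonempty node sets whose union is a vertex cover, such that nodes in the same set have the same neighbors. For each $T\in\T$, the relaxation $\mathcal E_\T(P)$ contains Balas' formulation of the disjunction $\bm y(\delta(T))=0$ or $\bm y(T)=0$. Its two terms have multipliers $q_T,\bar q_T$ and copies $\bm v_T,\bar{\bm v}_T$ of $\bm y$.

The cutting planes of \cite{DLZ} are of two kinds. The stable set cuts and the boolean quadric cuts are valid for the set $\mathcal S_\T$ defined by $\bm y\in[0,1]^n$ and, for all $T\in\T$,
\[
q_T=1-\bar q_T\in[0,1],\quad\bm v_T=q_T\bm y,\quad\bar{\bm v}_T=\bar q_T\bm y,\quad\bm v_T(\delta(T))=\bar{\bm v}_T(T)=0 .
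\]
The clique $q$-cuts are $\sum_{T\in\T'}q_T\le1$ and $\sum_{T\in\T'}\bm v_T\le\bm y$, for subfamilies $\T'$ whose members all meet one clique. Every feasible point has a lift that satisfies all of these cuts, obtained by setting $q_T=1$ if $\bm y(T)>0$ and $q_T=0$ otherwise \cite[proofs of Propositions 2 and 3]{DLZ}.

A \emph{round} applies this construction to the current relaxation, with any feasible cover partition and with all variables other than $\bm y$ in the role of $\bm x$. It then adds any clique $q$-cuts and any inequalities valid for $\mathcal S_\T$. After $t$ rounds with the same $\T$, the relaxation is at least as strong as the iterate $\mathcal R^t_\T(P)$ of \cite{DLZ}.

In a \emph{branch-and-cut tree}, each inner node picks nonempty sets $U,V$ of indices of $\bm y$-variables that are not yet fixed, such that $G$ contains all edges between $U$ and $V$. One child fixes $\bm y(U)=0$ and the other fixes $\bm y(V)=0$. This includes branching on an edge, on a neighborhood, and on a complete bipartite subgraph, as in \cite{FP}. Each leaf is bounded by applying rounds to the corresponding face of $P$. All choices may depend on the objective.

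\begin{corollary}
\label{cor:bc}
For each $\varepsilon\in(0,1]$ there is a constant $c$ with the following property. For every graph with $n\ge2$ nodes and $\mu\ge n^c$, there are an instance with $s\le n^c$ and a random objective such that, with probability at least $1-2^{-n}$, every branch-and-cut tree that has $L$ leaves, uses at most $t$ rounds at each leaf, and closes a fraction $\gamma$ of the gap satisfies
\[
L\,(4n)^t\ge\gamma^2\mu^{1-\varepsilon}/n^c .
\]
\end{corollary}

\begin{proof}
We use Theorem~\ref{thm:main} with $\ell=n^4$. For large $c$, condition \eqref{eq:hyp} holds, $s\le n^c$, and $n^c\le\mu\le2^n$ forces $n$ to be large. We may assume that $t\le n$, since otherwise $(4n)^t\ge\mu$. We may also assume that each round adds all clique $q$-cuts and a complete description of $\conv\mathcal S_\T$, since this can only improve the bound.

We route each feasible point down the tree, taking the first child if $\bm y(U)=0$ and the second otherwise. In the second case $\bm y(V)=0$ by complementarity. The sets $Y$ of points that reach the leaves partition $P^\perp$, and each is determined by the path to its leaf. So the tree is a certificate in the scheme that has one subproblem for each possible path and each sequence of at most $n$ feasible cover partitions. A path has at most $n$ branchings, so there are $2^{O(n^3)}$ subproblems.

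The polytope $\conv\mathcal S_\T$ has binary vertices \cite[Proposition 4]{DLZ}, which are determined by $(\bm y,\bm q)$. It thus has at most $4^n$ vertices in dimension $O(n^2)$, and hence $2^{O(n^3)}$ facets. There are at most $(n+1)2^n$ clique $q$-cuts. A round makes at most $2n$ copies of the current system, links them, and adds these cuts, and it multiplies the number of variables by at most $4n$. The scheme therefore has length $2^{O(n^3)}s\le2^\ell$. The cost of the tree is at most $L(4n)^t(p+n)$, and $p+n\le s$ because $P$ is bounded.
\end{proof}

\subsection{Classes of conflict graphs with compact formulations}

Graphs without large induced matchings have polynomially many maximal stable sets \cite{BY}, so Proposition~\ref{prop:upper} gives compact formulations for them. We show that having polynomially many maximal stable sets is the only way in which a class of graphs can guarantee compact formulations. The class need not be hereditary.

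The semidefinite part of the next result, and no other part of this paper, relies on a theorem of Pelleriti and Pokutta \cite[Main Theorem 4]{PP}. It states that, for some $c_0>0$ and every large $m$, there is a graph $H_m$ on $m$ nodes whose stable set polytope has no semidefinite extended formulation of matrix order less than $2^{c_0m}$.

\begin{corollary}
\label{cor:class}
Let $\mathcal G$ be a class of graphs. The following statements are equivalent, where each is required to hold for some constant $c$ and all instances with conflict graph in $\mathcal G$.
\begin{enumerate}
\item[(i)] $\mu\le n^c$.
\item[(ii)] $\xc(\conv P^\perp)\le s^c$.
\item[(iii)] $P^\perp$ has an extended relaxation with at most $s^c$ variables and $2^{n^c}s^c$ inequalities that closes a fraction $s^{-c}$ of the gap for every objective.
\item[(iv)] $\conv P^\perp$ has a semidefinite extended formulation of order at most $s^c$.
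\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:upper} and its proof, (i) implies the other statements. Corollary~\ref{cor:xc} with $\varepsilon=1/2$ shows that (ii) implies (i).

Assume (iii) with an integer $c\ge1$, and let $\ell=n^{c+1}$ and $\varepsilon=1/2$. Either $\mu<\ell^{72}$, or Theorem~\ref{thm:main} gives an instance with $s=n^{O(1)}$. In the latter case, for large $n$ the relaxation in (iii) is a scheme of length at most $2^\ell$, so $s^c\ge s^{-2c}\mu^{1/2}$. In both cases $\mu=n^{O(1)}$.

Assume (iv), let $\mu$ be large, and let $m:=\lfloor\log(\mu/\log\mu)\rfloor$. As in the proof of Proposition~\ref{prop:inst}, we can use $O(n\log\mu)$ inequalities to define parities $w_1,\dots,w_m$ of $\bm y$ that range over $\{0,1\}^m$ on the feasible region. We add $w_i+w_j\le1$ for each edge $\{i,j\}$ of $H_m$. Then $s=O(n^2)$, and $\conv P^\perp$ projects onto the stable set polytope of $H_m$. Hence $2^{c_0m}\le s^c$, which gives (i).
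\end{proof}

\subsection{1-regular and random conflict graphs}

The experiments of \cite{DLZ} use conflict graphs that are $1$-regular or are built from Erd\H{o}s--R\'enyi graphs. We determine the worst case for these two types of graphs. The statements concern the hardest constraints on each graph, and not the particular constraints used in those experiments.

A $1$-regular graph with $t$ edges has $\mu=2^t$. For fixed $\varepsilon$ and large $t$, Corollary~\ref{cor:xc} gives instances with $t$ complementary pairs and $O(t^2)$ constraints on which closing a fraction $\gamma$ of the gap takes $\gamma^22^{(1-\varepsilon)t}$ inequalities. Dense random graphs are much easier, even though their vertex covers contain all but $O(\log n)$ nodes.

\begin{corollary}
Fix $\rho\in(0,1)$, let $\omega:=1/(1-\rho)$, and let $G$ contain each edge independently with probability $\rho$. With probability tending to one, the following holds. Every instance with conflict graph $G$ and $s=n^{O(1)}$ has an exact extended formulation of size at most
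\[
n^{(1/2+o(1))\log_\omega n},
\]
and for some instance with $s=O(n\log^2n)$ this size is needed to close even a fraction $1/n$ of the gap for all objectives.
\end{corollary}

\begin{proof}
We include the standard estimate $\mu=n^{(1/2+o(1))\log_\omega n}$. The upper bound follows from Markov's inequality, as the expected number of stable sets is at most $\sum_jn^j\omega^{-j(j-1)/2}$. For the lower bound, fix $\eta\in(0,1)$ and let $m:=\lfloor(1-\eta)\log_\omega n\rfloor$. By Chernoff's inequality and a union bound, with probability tending to one, every set of $j\le m$ nodes has at least $n\omega^{-j}/2$ common non-neighbors outside it. Then the number of stable sets of size $m$ is at least
\[
\frac1{m!}\prod_{j=0}^{m-1}\frac{n\omega^{-j}}2=n^{((1-\eta^2)/2-o(1))\log_\omega n}.
\]
With probability tending to one, each maximal stable set has $O(\log n)$ nodes and so contains only $n^{O(1)}$ of these sets. Since $\eta$ is arbitrary, the estimate follows.

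Now apply Proposition~\ref{prop:upper}, and Corollary~\ref{cor:xc} with $\varepsilon=(\log n)^{-1/2}$. Here $\ell=O(\log^2n)$, so $\ell^{50/\varepsilon}=n^{o(1)}$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

We showed that the number of maximal stable sets of the conflict graph determines how large a useful linear relaxation of \eqref{LPCC} must be in the worst case, up to a factor $\mu^\varepsilon$ and a polynomial in the size of the instance. This holds for every graph, and neither the cutting planes of \cite{DLZ} nor branching on the complementarity constraints changes the exponent.

Several questions remain. Our instances use the variables $\bm x$, and we do not know whether $\mu$ still gives the answer when $p=0$. We also do not know whether the factor $\gamma^2$ can be removed, so that a smaller relaxation would close none of the gap. Our model does not cover arbitrary cutting planes in the $\bm x$-variables that are generated after the objective is known. Finally, for semidefinite formulations the proof of Corollary~\ref{cor:class} gives only $\mu^{\Omega(1)}$, and the exact exponent is open.

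\end{document}
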